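\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\DeclareMathOperator{\rk}{rank}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of finiteness for factor analysis models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Drton and Xiao showed that a covariance matrix fits the factor analysis
  model with $m\le 2$ factors as soon as its principal submatrices of size
  $2(m+1)$ do.  We give a proof of about one page that uses only a Schur
  complement and the pigeonhole principle.  The argument is the same for
  every number of factors.  It gives the size $\lfloor (m+3)^2/4\rfloor$,
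  which equals $2(m+1)$ for $m\le 2$.  An example shows that this size is
  optimal for all $m$, so the conjectured size $2(m+1)$ is too small for
  three or more factors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that a model for a covariance matrix is to be tested with fewer
observations than variables.  The sample covariance matrix is then singular,
but its small principal submatrices can still be examined one at a time.
The test of independence of \citet{schott:2005}, for instance, combines
evidence from pairs of variables.  Such a strategy can detect every departure
from the model only if the model has a finiteness property: a matrix outside
the model must have a principal submatrix of bounded size that is outside the
model as well.

In factor analysis with $p$ observed variables and $m$ factors, the admissible
covariance matrices form the set
\[
F_{p,m}=\left\{\Delta+\Gamma\Gamma^t \::\: \Gamma\in\RRR^{p\times m},\;
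  \Delta \text{ diagonal and positive definite}\right\},
\]
where $\Gamma\Gamma^t=0$ if $m=0$.  Finiteness questions for these models were
raised by \citet{drton:2007}, and \citet{drton:2010} gave the following
answer for at most two factors.

\begin{theorem}[Drton and Xiao]
  \label{thm:main}
  Let $m\in\{0,1,2\}$ and $p\ge 2(m+1)$.  A positive definite $p\times p$
  matrix lies in $F_{p,m}$ if and only if all its principal submatrices of
  size $2(m+1)$ lie in $F_{2(m+1),m}$.
\end{theorem}

Their proof, the only earlier one known to us, glues together representations
of two overlapping submatrices.  The representations have to agree on the
overlap.  For two factors, this calls for a classification of the ways in which
a representation of a $5\times5$ matrix can fail to be unique, followed by a
case analysis of zero patterns.

We instead take a single representation, of a submatrix that omits one
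well-chosen variable, and extend it by a linear combination of its rows.
Nothing has to be glued, and it does not matter whether the representation is
unique.  The assumption $m\le2$ would not shorten the argument, so we prove the
following statement.

\begin{theorem}
  \label{thm:general}
  Let $m\ge0$, $N=\lfloor (m+3)^2/4\rfloor$ and $p\ge N$.  A positive definite
  $p\times p$ matrix $\Sigma$ lies in $F_{p,m}$ if and only if all its
  principal submatrices of size $N$ lie in $F_{N,m}$.
\end{theorem}

For $m=0,1,2$ we have $N=2,4,6$, and this is exactly Theorem~\ref{thm:main}.

Section~\ref{sec:approach} contains the one lemma that we need, and
Section~\ref{sec:proof} proves Theorem~\ref{thm:general}.  In
Section~\ref{sec:conclusion} we discuss related work and show that $N$ cannot
be lowered.

\section{Approach to the problem and off-diagonal minors}
\label{sec:approach}

Write $[p]=\{1,\dots,p\}$.  For a matrix $\Lambda$, the submatrix with rows in
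$A$ and columns in $B$ is $\Lambda_{A,B}$, and row $i$ is $\Lambda_i$.  The
submatrix, or its determinant, is \emph{off-diagonal} if $A\cap B=\emptyset$.

Fix $m$ and a positive definite $p\times p$ matrix $\Sigma=(\sigma_{ij})$.  By
\emph{loadings} for a set $T\subseteq[p]$ we mean vectors $\gamma_i\in\RRR^m$,
$i\in T$, such that
\begin{equation}
  \label{eq:loadings}
  \ip{\gamma_i}{\gamma_j}=\sigma_{ij}\quad\text{for } i\ne j,
  \qquad\text{and}\qquad \|\gamma_i\|^2<\sigma_{ii}\quad\text{for all } i.
\end{equation}
Reading these vectors as the rows of $\Gamma$, we see that $T$ has loadings if
and only if $\Sigma_{T,T}\in F_{|T|,m}$.

Suppose that $\Sigma$ is not diagonal.  Choose an invertible off-diagonal
submatrix $\Sigma_{A,B}$ whose size $r=|A|=|B|$ is as large as possible, and let
$R=[p]\setminus(A\cup B)$.  Define a matrix $\Psi=(\psi_{ij})$, with rows indexed
by $R$ and columns by $[p]$, through
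\[
\Psi_{R,A\cup B}=\Sigma_{R,A\cup B}
\qquad\text{and}\qquad
\Psi_{R,R}=\Sigma_{R,B}\,(\Sigma_{A,B})^{-1}\,\Sigma_{A,R}.
\]
The next lemma says that $\Psi$ has low rank and predicts inner products of
loadings, with few errors.  Its proof borders the minor $\det(\Sigma_{A,B})$.
This is a classical device in factor analysis
\citep{albert:1944,anderson:1956} that is also used by \citet{drton:2010}, and
part (ii) appears in the proof of Theorem~5.2 of \citet{draisma:2010}.

\begin{lemma}
  \label{lem:psi}
  The matrix $\Psi$ has the following properties:
  \begin{itemize}
  \item[(i)] $\rk(\Psi)\le r$.
  \item[(ii)] $\psi_{ij}=\sigma_{ij}$ whenever $i\ne j$.
  \item[(iii)] Given loadings for a set $T\supseteq A\cup B$, at most $m-r$
    indices $i\in T\cap R$ satisfy $\|\gamma_i\|^2\ne\psi_{ii}$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (i) Every column of $\Psi$ is a linear combination of the columns of
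  $\Sigma_{R,A\cup B}$.  This submatrix is off-diagonal, so its rank is at
  most $r$.

  (ii) For $j\in A\cup B$ this is the definition.  For distinct $i,j\in R$, the
  maximality of $r$ and the Schur complement formula give
  \[
  0=\det\begin{pmatrix}
    \Sigma_{A,B}&\Sigma_{A,j}\\ \Sigma_{i,B}&\sigma_{ij}
  \end{pmatrix}
  =\det(\Sigma_{A,B})\,(\sigma_{ij}-\psi_{ij}).
  \]

  (iii) Let $E$ be the set of these indices, and let
  $G=(\ip{\gamma_i}{\gamma_j})_{i,j\in T}$.  By (ii), the matrix
  $G_{E,E}-\Psi_{E,E}$ is diagonal, and its diagonal entries are non-zero.  It
  is the Schur complement of $\Sigma_{A,B}$ in
  \[
  G_{A\cup E,B\cup E}=\begin{pmatrix}
    \Sigma_{A,B}&\Sigma_{A,E}\\ \Sigma_{E,B}&G_{E,E}
  \end{pmatrix},
  \]
  which is therefore invertible.  Hence $r+|E|\le\rk(G)\le m$.
\end{proof}

\section{Models with any number of factors}
\label{sec:proof}

Since there are at most $m-r$ errors, one of any $m-r+1$ disjoint sets of rows of
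$\Psi$ is free of them.  We obtain suitable sets by repeatedly removing a basis.
The same selection was used by \citet{fomin:2018} to reduce the size of
instances of the matrix rigidity problem.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  Loadings for $[p]$ restrict to every subset, which gives the `only if' part.
  For the converse we use induction on $p$, the case $p=N$ being trivial.  Let
  $p>N$.  By the induction hypothesis, every proper subset of $[p]$ has
  loadings.  We may assume that $\Sigma$ is not diagonal, and we take $A$, $B$,
  $r$, $R$ and $\Psi$ as in Section~\ref{sec:approach}.

  For every integer $x$, the integer $x(m+3-x)$ is at most $(m+3)^2/4$, and so
  \begin{equation}
    \label{eq:count}
    x(m+3-x)\le N<p.
  \end{equation}
  Taking $x=2$ gives $2(m+1)<p$.  Thus each off-diagonal minor of size $m+1$ is
  a minor of a Gram matrix of vectors in $\RRR^m$, and vanishes.  It follows
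  that $r\le m$.

  \medskip\noindent\emph{Choosing the variable to omit.}
  Call $i\in R$ \emph{improper} if $\psi_{ii}\ge\sigma_{ii}$.  Choose disjoint,
  possibly empty, sets $C_1,\dots,C_{m-r+1}\subseteq R$ one after another, so
  that each of them
  \begin{itemize}
  \item[(a)] indexes a maximal linearly independent family among the rows of
    $\Psi$ not yet chosen, and
  \item[(b)] contains an improper index if one is still available.
  \end{itemize}
  Both requirements can be met because the row of an improper index is non-zero.
  By Lemma~\ref{lem:psi}(i), these sets together with $A$ and $B$ contain at most
  \[
  r(m-r+1)+2r=r(m+3-r)
  \]
  indices.  By (\ref{eq:count}), some $k\in R$ is never chosen.

  \medskip\noindent\emph{Restoring it.}
  Take any loadings for $[p]\setminus\{k\}$.  By Lemma~\ref{lem:psi}(iii), one of
  the $m-r+1$ sets, say $C$, satisfies $\|\gamma_i\|^2=\psi_{ii}$ for all
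  $i\in C$.  Together with Lemma~\ref{lem:psi}(ii), this gives
  \[
  \ip{\gamma_i}{\gamma_j}=\psi_{ij}
  \qquad\text{for all } i\in C \text{ and } j\in[p]\setminus\{k\}.
  \]
  By (\ref{eq:loadings}), no index in $C$ is improper.  Since $k$ was available
  when $C$ was chosen, (b) shows that $\psi_{kk}<\sigma_{kk}$, and (a) shows that
  $\Psi_k=\sum_{i\in C}\lambda_i\Psi_i$ for some real numbers $\lambda_i$.  Put
  $\gamma_k=\sum_{i\in C}\lambda_i\gamma_i$.  For every $j\ne k$,
  \[
  \ip{\gamma_k}{\gamma_j}=\sum_{i\in C}\lambda_i\psi_{ij}=\psi_{kj}=\sigma_{kj}.
  \]
  In particular $\ip{\gamma_i}{\gamma_k}=\sigma_{ik}=\psi_{ik}$ for $i\in C$, and
  therefore
  \[
  \|\gamma_k\|^2=\sum_{i\in C}\lambda_i\psi_{ik}=\psi_{kk}<\sigma_{kk}.
  \]
  We have found loadings for $[p]$, so $\Sigma\in F_{p,m}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The sizes two, four and six in Theorem~\ref{thm:main} are the first three values
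of
\[
N=\left\lfloor\frac{(m+3)^2}{4}\right\rfloor
 =2(m+1)+\left\lfloor\frac{(m-1)^2}{4}\right\rfloor .
\]
For the Zariski closure of $F_{p,m}$, \citet{draisma:2010} proved finiteness for
all $m$ by a Noetherianity argument that gives no explicit size, and
\citet{brouwer:2011} obtained the size six for $m=2$ with the help of a computer.
Those results concern the equations of the model and leave its inequalities
aside.  For $F_{p,m}$ itself, we know of no earlier finiteness theorem with
$m\ge3$.

\citet{drton:2010} conjectured that the size $2(m+1)$ suffices for every $m$.  We
close with an example, not needed for the proof above, showing that no size below
$N$ suffices.  The conjecture thus fails for every $m\ge3$.  We make no claim about
the optimal size for the Zariski closure.

\begin{example}
  \label{ex:sharp}
  The case $m=0$ is clear, so let $m\ge1$.  Put $q=\lfloor(m+3)/2\rfloor$ and
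  $n=\lceil(m+3)/2\rceil$.  Then $q,n\ge2$, $q+n=m+3$ and $qn=N$.  Divide $[N]$
  into $q$ groups of size $n$, and define $\Sigma$ by
  \[
  \sigma_{ij}=\begin{cases}
    c & \text{if } i=j,\\
    2q-3 & \text{if $i\ne j$ are in the same group},\\
    -2 & \text{if $i$ and $j$ are in different groups}.
  \end{cases}
  \]
  Take $c$ so large that $\Sigma$ is positive definite and $c$ exceeds the squared
  lengths of the loadings constructed below, which do not depend on $c$.  Let $M$
  be the $(q-1)\times(q-1)$ matrix with diagonal entries $2q-3$ and all other
  entries $-2$.  Its row sums equal $1$, and it is positive definite by diagonal
  dominance.

  \medskip\noindent\emph{Every principal submatrix of size $N-1$ lies in
    $F_{N-1,m}$.}
  By symmetry, we may delete an index of the last group.  Choose
  $u_1,\dots,u_{q-1}\in\RRR^{q-1}$ with Gram matrix $M$, and let
  $u=-2(u_1+\dots+u_{q-1})$.  Then $\ip{u}{u_a}=-2$ for each $a$, and
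  $\|u\|^2=4(q-1)$.  Choose $w_1,\dots,w_{n-1}\in\RRR^{n-2}$ with
  $\ip{w_i}{w_j}=1-2q$ for $i\ne j$.  The vertices of a suitably scaled regular
  simplex centered at the origin will do; for $n=2$ there is no condition.  In
  $\RRR^{q-1}\times\RRR^{n-2}=\RRR^m$, assign $(u_a,0)$ to every index of group
  $a<q$, and assign the vectors $(u,w_i)$ to the remaining $n-1$ indices.  These
  are loadings because $4(q-1)+1-2q=2q-3$.

  \medskip\noindent\emph{The matrix $\Sigma$ does not lie in $F_{N,m}$.}
  Suppose that $[N]$ has loadings.  If each group contained an index with
  $\|\gamma_i\|^2\le2q-3$, the sum of $q$ such vectors, one per group, would have
  squared length at most $q(2q-3)-2q(q-1)=-q<0$.  So there is a group $K$ in which
  all the numbers $d_i=\|\gamma_i\|^2-(2q-3)$ are positive.  Let $W$ be the space
  of vectors $\sum_{i\in K}\lambda_i\gamma_i$ with $\sum_{i\in K}\lambda_i=0$.
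  Such a vector has squared length $\sum_{i\in K}d_i\lambda_i^2$, so
  $\dim W=n-1$.  The vectors $\gamma_j$ with $j\notin K$ are orthogonal to $W$.
  They span a space of dimension at least $q-1$, because $M$ is an off-diagonal
  submatrix of their Gram matrix: from each group other than $K$, take one index
  as a row and another as a column.  Hence $m\ge(n-1)+(q-1)=m+1$, a contradiction.

  \medskip
  The block-diagonal matrix with blocks $\Sigma$ and $I_{p-N}$ shows that $N$ cannot
  be lowered for any $p>N$ either.  For $m=3$, one may take $c=14$.  This gives a
  $9\times9$ covariance matrix outside the three-factor model, all of whose
  $8\times8$ principal submatrices are inside it.
\end{example}

\end{document}
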